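# Exact Approximation Rates of tanh Neural Networks on the Whole Space and at the Critical Sobolev Exponent: Consequences for PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation bounds for `tanh` *Physics-Informed Neural Networks* (PINNs) tell how many weights suffice, but not how many are needed when depth and weight magnitudes are free. We answer this question for the unit ball of $W^{m,p}$ in the norm of $W^{k,q}$, with $d\geqslant 2$ and $1<p<q<\infty$, in two settings where the embedding is not compact: on $\mathbb R^d$ when $1/p-1/q\leqslant (m-k)/d$, and on a cube when equality holds. With $P$ nonzero weights, the worst-case error has the exact order $P^{-(1/p-1/q)}$. Two hidden layers with unbounded weights attain it. No network of any depth does better, with `tanh` or any other o-minimal activation. For forced Navier-Stokes flows of critical regularity in space-time dimension $d\in\{3,4\}$, the optimal worst-case PINN residual has order $P^{-(m-2)/d}$. For unforced planar periodic flows of bounded energy, the optimal worst-case $L^4$ error has order $P^{-1/4}$. The case of compact embeddings is not settled here.

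**Keywords:** Approximation error · Sobolev embedding · Lower bounds · Physics-informed neural network · `tanh` activation function.

## 1 Introduction

A physics-informed neural network (PINN) [22] is trained to make the residual of a partial differential equation (PDE) small. Its accuracy is limited by the optimizer, by the number of collocation points and by the expressivity of the architecture. The last limit decides how large the network has to be. Residuals contain derivatives, so expressivity is measured in Sobolev norms, and `tanh` is the usual activation. Finding the right size calls for (a) *upper* bounds and (b) *lower* bounds on the approximation error.

*Upper bounds* (a) are well developed. De Ryck, Lanthaler and Mishra [6] glue local polynomials with `tanh` windows in two hidden layers, and [5] applies this construction to the Navier-Stokes equations. Girault, Emonet, Habrard, Patracone and Sebban [13] sharpen the analysis of the windows. For a function of $W^{m,2}$, they obtain an error $O(\delta^{m-k}\ln^k(1/\delta))$ in $W^{k,2}$ with $O(\delta^{-d})$ neurons. Deeper networks can do much better by storing many bits in each weight. With $P$ weights, the classical rate $P^{-(m-k)/d}$ then becomes $P^{-2(m-k)/d}$. This *super-convergence* is due to Yarotsky [30]. It is known for ReLU and $k=0$ whenever the Sobolev embedding is compact [23], and, up to logarithms, for `tanh` on $W^{m,\infty}$ [29].

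*Lower bounds* (b) are less satisfactory. The classical rate is optimal if the weights depend continuously on the target [7], and entropy arguments apply if they are bounded. Without such assumptions one relies on the VC dimension. For `tanh` its known bound is $O(P^4)$ [17], which leaves a factor two between the upper and lower exponents. The result closest to ours is due to Siegel [24]. He showed that ReLU networks need about one parameter per point to interpolate irregularly spaced data, and deduced that their super-convergence fails at the endpoint of the Sobolev embedding. His argument uses the piecewise polynomial structure of ReLU networks. To our knowledge, no matching bounds were available on a Sobolev ball for `tanh` networks of unrestricted depth and weights.

We obtain such bounds on the whole space and, on a cube, at the critical exponent. There are three contributions.

1. In both settings we determine the **exact order of the error**, with no logarithmic factor. Two hidden layers attain it, and the lower bound holds for every depth, all real weights and every o-minimal activation.
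2. On the cube at the critical exponent, we quantify the **role of depth in fully connected networks**. One hidden layer gives no uniform convergence. Two layers of widths $2d$ and $N$ give the order $N^{-(m-k)/d}$. With $L\geqslant 3$ layers of a sufficiently large width $N$, the order is $(N^2L)^{-(m-k)/d}$.
3. We derive **matching bounds on the size of Navier-Stokes PINNs**, for the residual of forced flows of critical regularity and for the $L^4$ error of unforced planar flows of bounded energy.

Our lower bounds do not cover compact embeddings, such as that of $W^{m,2}$ in $W^{k,2}$ on a cube. There the optimal exponent for unrestricted `tanh` networks remains open.

In sec. 2 we fix the setting. The main results and their consequences for PINNs are in sec. 3. They rest on adaptive windows, built in sec. 4, and on a counting argument, given in sec. 5.

## 2 Preliminary Background and Notations

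### 2.1 PINNs and Non-Compact Embeddings

Our running example is the incompressible Navier-Stokes (NS) system with velocity $u$, pressure $\pi$, viscosity $\nu>0$ and force $g$:

$$\mathcal R(u,\pi):=\partial_tu+(u\cdot\nabla)u+\nabla\pi-\nu\Delta u=g,\qquad \nabla\cdot u=0. \tag{1}$$

Here $\nabla$ and $\Delta$ act on the space variables. For networks $\hat u$ and $\hat\pi$, the residuals are

$$\widehat R_1=\mathcal R(\hat u,\hat\pi)-g,\qquad \widehat R_2=\nabla\cdot\hat u. \tag{2}$$

The networks of [5,6,13] imitate a sum of polynomials multiplied by windows on a uniform grid. A fixed grid cannot follow a bump that moves far away, or one that concentrates while keeping its norm. These are the two ways in which a Sobolev embedding loses compactness. Both occur for flows. For instance, a planar vortex can be made arbitrarily small at constant energy.

### 2.2 Notations

Multi-indices are written in fraktur, and $\|f\|_{W^{k,q}}^q=\sum_{|\mathfrak a|\leqslant k}\|D^{\mathfrak a}f\|_q^q$. The main notations are:

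- $\sigma=\tanh$: the activation function,
- $d\geqslant2$: the input dimension (space and time for NS),
- $0\leqslant k<m$: the integer orders of the error norm and of the regularity,
- $1<q<\infty$ and $0<p<q$: the corresponding integrability exponents,
- $s=1/p-1/q$: the exponent of the rate,
- $\ell(Q)$, $|Q|$, $\operatorname{avg}_Q$: the side and volume of a cube $Q$, and the mean over it,
- $\mathcal N_P$: the `tanh` networks with at most $P$ nonzero weights, biases included. They may have any acyclic graph and any real weights, and their output is affine.

We always work under one of two assumptions:

$[\mathcal A_1]$ (whole space) $\Omega=\mathbb R^d$ and $s\leqslant (m-k)/d$,

$[\mathcal A_2]$ (critical exponent) $\Omega=(0,1)^d$ and $s=(m-k)/d$.

For $p>1$, let $\mathcal B^{m,p}$ be the unit ball of $W^{m,p}(\Omega)$. When $m$ is large, the critical $p$ is at most $1$. We then use the standard substitute for the Sobolev norm [10], based on the maximal function

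$$f^\sharp(x)=\int_{x+[-1,1]^d}|f|+\sup_{Q\ni x,\ \ell(Q)\leqslant1}\ \ell(Q)^{-m}\inf_{\deg Y<m}\operatorname{avg}_Q|f-Y|, \tag{3}$$

where $Y$ ranges over polynomials. For $p\leqslant1$, the class $\mathcal B^{m,p}$ consists of the restrictions to $\Omega$ of the $f\in L^1_{\rm loc}(\mathbb R^d)$ with $\|f^\sharp\|_p\leqslant1$.

The worst-case error of a set $\mathcal G$ of functions is

$$E(\mathcal G)=\sup_{f\in\mathcal B^{m,p}}\ \inf_{\hat f\in\mathcal G}\|f-\hat f\|_{W^{k,q}(\Omega)}.$$

Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d,m,k,p,q$.

**Definition 1 (Tame Family).** *A set of functions on $\mathbb R^d$ is* tame with $P$ parameters *if it is contained in a finite union of families $\{g_\theta:\theta\in\mathbb R^P\}$ for which $(x,\theta)\mapsto g_\theta(x)$ is definable in an o-minimal expansion of the real field.*

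By Wilkie's theorem [28], this covers every finite formula built from arithmetic operations, comparisons, $\exp$ and $\ln$. Examples are `tanh`, ReLU, softmax and the piecewise polynomial steps of [13, app. C]. The set $\mathcal N_P$ is tame with $P$ parameters, since at most $P$ neurons influence the output and so only finitely many graphs occur.

We use two standard facts [11]. Partial derivatives of definable functions are definable, once set to $0$ where they do not exist. A definable function is $C^k$ outside a closed null set, so these derivatives agree almost everywhere with the weak ones whenever the latter are functions.

## 3 Exact Approximation Rates for Sobolev Functions

We first give the rate in terms of the number of weights. We then specialize it to fully connected networks in sec. 3.2 and to PINNs in sec. 3.3.

### 3.1 General Bound for `tanh` Networks

**Theorem 1.** *Assume $[\mathcal A_1]$ or $[\mathcal A_2]$, and let $P\geqslant1$.*

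*(a) For every $f\in\mathcal B^{m,p}$, there is $\hat f\in\mathcal N_P$ with two hidden layers such that $\|f-\hat f\|_{W^{k,q}(\Omega)}\leqslant CP^{-s}$.*

*(b) Every tame family $\mathcal G$ with $P$ parameters satisfies $E(\mathcal G)\geqslant cP^{-s}$, where $c$ does not depend on $\mathcal G$.*

*In particular,*

$$E(\mathcal N_P)\asymp P^{-(1/p-1/q)}. \tag{4}$$

We compare this with earlier results before proving it. Take $q=2$ under $[\mathcal A_2]$. The class $\mathcal B^{m,p}$ then contains a ball of $W^{m,2}(\Omega)$, and (4) has the exponent $(m-k)/d$ of [13, thm. 1]. That exponent is therefore attained on a much larger class, and on this class nothing improves it. Unlike [13], we do not track the constants.

Super-convergence disappears abruptly. Let $k=0$ on the cube, with a critical exponent $p>1$. For every larger $p$, ReLU networks reach $P^{-2m/d}$ [23], and so do `tanh` networks by the simulation of [31]. At the critical value the rate is exactly $P^{-m/d}$. As noted in sec. 1, such an endpoint effect was first found for ReLU [24]. Part (b) applies to transcendental activations, to derivatives and to the full range $[\mathcal A_1]$. In that range, additional smoothness does not improve the rate.

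*Remark 1.* The weights in (a) depend on $f$ and are not bounded in terms of $P$. On the cube this is unavoidable: bounded weights give bounded derivatives, which cannot follow the bump of lem. 6 as $h\to0$. Some hypothesis like tameness is also needed in (b), because for a suitable analytic sigmoid, networks of fixed size are dense in $C([0,1]^d)$ [20].

The proof uses lemmas from sec. 4 and sec. 5.

*Proof.* (a) By lem. 2, $f$ is within $Cn^{-s}$ of a combination of fewer than $n$ B-splines. By lem. 4, each of them is a limit in $W^{k,q}(\mathbb R^d)$ of networks with two hidden layers and at most $C_1=C_1(d,m)$ weights. Place these networks in parallel and take $n=\lfloor P/C_1\rfloor+1$.

(b) Fix $\phi\in C_c^\infty((0,1)^d)$ with $\partial_1^k\phi\geqslant1$ on a ball $A$, and put $n=3P$. Given $M\geqslant n$, choose disjoint cubes $z_j+(0,h)^d\subset\Omega$ for $1\leqslant j\leqslant M$. We take $h=1$ under $[\mathcal A_1]$ and $h=1/M$ under $[\mathcal A_2]$. For each set $J$ of $n$ indices, lem. 6 gives

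$$f_J=c_0n^{-1/p}h^{k-d/q}\sum_{j\in J}\phi\Big(\frac{\cdot-z_j}h\Big)\in\mathcal B^{m,p}.$$

The family $\partial_1^k\mathcal G$ is tame with $P$ parameters. We apply lem. 5 to it with

$$g_J=\partial_1^kf_J,\qquad A_j=z_j+hA,\qquad a=|A|h^d,\qquad \lambda=c_0n^{-1/p}h^{-d/q}.$$

Its hypothesis holds with $K=\|\partial_1^k\phi\|_q|A|^{-1/q}$, which does not depend on $M$. For $M$ large, some $J$ therefore satisfies

$$\inf_{\hat f\in\mathcal G}\|f_J-\hat f\|_{W^{k,q}(\Omega)}\geqslant\tfrac18\lambda(na)^{1/q}=\tfrac18c_0|A|^{1/q}(3P)^{-s}.\qquad\square$$

The obstruction also applies to a typical fixed target.

**Corollary 1.** *Assume $[\mathcal A_1]$ or $[\mathcal A_2]$, with $p>1$. Let $e_P(f)$ be the distance from $f$ to $\mathcal N_P$ in $W^{k,q}(\Omega)$. The functions with $e_P(f)=O(P^{-s-\epsilon})$ for some $\epsilon>0$ form a meager subset of $W^{m,p}(\Omega)$.*

*Proof.* They lie in the union of the closed sets $\{f:e_P(f)\leqslant jP^{-s-1/j}\text{ for all }P\}$, $j\geqslant1$. Suppose that one of these contains a ball $f_0+r\mathcal B^{m,p}$. Writing $f=((f_0+rf)-f_0)/r$ gives $E(\mathcal N_{2P})\leqslant2jr^{-1}P^{-s-1/j}$ for all $P$. This contradicts (4). □

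### 3.2 Instantiation for Fully Connected Networks

Let $E(N_1,\dots,N_L)$ be the worst-case error of fully connected `tanh` networks with hidden widths $N_1,\dots,N_L$ and arbitrary weights. The proof of the next result is in appendix B.

**Theorem 2.** *Assume $[\mathcal A_2]$. There is $N_0=N_0(d,m)$ such that:*

*(a) $E(N)\geqslant c$ for every $N\geqslant1$,*

*(b) $E(2d,N)\asymp N^{-(m-k)/d}$ for every $N\geqslant1$,*

*(c) with $L\geqslant3$ hidden layers of width $N\geqslant N_0$, $E(N,\dots,N)\asymp(N^2L)^{-(m-k)/d}$.*

For $p=q$ and $k=0$, a single hidden layer already reaches the classical rate [21]. Part (a) shows that the second layer of [6,13] becomes indispensable at the critical exponent. It is a form of the known inability of shallow networks to localize [4]. In (b) the first layer has a fixed width, whereas in [13] it grows like $d/\delta$. In (c) the error depends on $N^2L$, in place of the $N^2L^2$ of the compact case [29].

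*Remark 2.* For two hidden layers of equal width $N\geqslant2d$, we only obtain $cN^{-2s}\leqslant E(N,N)\leqslant CN^{-s}$.

### 3.3 Impact on PINNs: the Navier-Stokes PDEs

A residual is a tame function of the weights, so the counting argument applies to it directly and needs no stability theory for the PDE. The proofs for this section are in appendix A.

Let $\Omega=(0,1)^d$, with time as the last coordinate. Let $\Gamma$ be the union of its initial and lateral faces. The PINN loss is

$$\mathcal L(\hat u,\hat\pi)=\|\widehat R_1\|_{L^2(\Omega)}+\|\widehat R_2\|_{L^2(\Omega)}+\|\hat u-u\|_{L^2(\Gamma)}.$$

**Theorem 3.** *Let $d\in\{3,4\}$, $m\geqslant3$ and $1/p=1/2+(m-2)/d$. Consider all divergence-free $u\in(\mathcal B^{m,p})^{d-1}$ and all $\pi\in\mathcal B^{m-1,p}$, with the force $g=\mathcal R(u,\pi)$. Then*

$$\sup_{(u,\pi)}\ \inf_{(\hat u,\hat\pi)}\mathcal L(\hat u,\hat\pi)\asymp P^{-(m-2)/d}, \tag{5}$$

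*where the infimum is over `tanh` networks of any depth with at most $P$ nonzero weights in total. The constants also depend on $\nu$. Two hidden layers attain the upper bound, and the lower bound holds for $\|\widehat R_1\|_{L^2(\Omega)}$ alone.*

For $m=3$, the velocity lies in $W^{3,6/5}$ for planar flows and in $W^{3,4/3}$ for three-dimensional flows. By comparison, [13, thm. 2] obtains the same exponent, with a squared logarithm, for unforced periodic flows in $W^{m,2}$.

The lower bound in (5) uses the freedom to choose the force. The next result has no force and assumes no smoothness of the data. Its norm is the space-time norm $L^4$, which is invariant under the scaling of planar NS flows.

**Theorem 4.** *Let $\nu,\mathcal E>0$ and $\Omega=(0,1)^2\times(0,1)$. For a divergence-free $u_0\in L^2(\mathbb T^2)$, let $u$ be the Leray solution of (1) on the torus with $g=0$. Then*

$$\sup_{\|u_0\|_2\leqslant\mathcal E}\ \inf_{\hat u}\|u-\hat u\|_{L^4(\Omega)}\asymp P^{-1/4}, \tag{6}$$

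*where the infimum is over `tanh` networks of any depth with at most $P$ nonzero weights. The constants depend only on $\nu$ and $\mathcal E$. Two hidden layers attain the upper bound.*

Guaranteeing an accuracy $\epsilon$ on all these flows thus takes on the order of $\epsilon^{-4}$ weights, whatever the depth and the training method.

## 4 Adaptive Smoothing Windows

We first choose where to put the windows, and then realize them with `tanh`.

### 4.1 Choosing the Windows

This subsection is classical nonlinear approximation [8,9,3], with a pointwise estimate in the manner of Hedberg [15]. We include the proofs because appendix A needs a parabolic variant.

Consider generations $\mathcal D_j$, $j\geqslant j_0$, each made of disjoint boxes of volume $v_j$, with $v_{j+1}\leqslant v_j/2$. Attach to each box $Q$ a set $Q^*\supset Q$. We assume that every point lies in at most $C_0$ of these sets in each generation.

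**Lemma 1.** *Let $\|G\|_p\leqslant1$, and let $0\leqslant b_Q\leqslant|Q|^sG(x)$ for all $x\in Q^*$. For every $n\geqslant1$, there is a set $\Lambda$ of fewer than $n$ boxes such that*

$$\Big\|\sum_{Q\notin\Lambda}b_Q\mathbf 1_{Q^*}\Big\|_q\leqslant C(p,q)\,C_0\,n^{-s}.$$

*Proof.* Let $\tau=(4/n)^{1/p}$ and $\Lambda=\{Q:b_Q>\tau|Q|^{-1/q}\}$. If $x\in Q\in\Lambda$, then $|Q|^{-1}<(G(x)/\tau)^p$. Summing a geometric series gives

$$\sum_{Q\in\Lambda}|Q|^{-1}\mathbf 1_Q\leqslant2(G/\tau)^p.$$

After integration, $\Lambda$ has at most $2\tau^{-p}=n/2$ elements.

For the other boxes, we split the sum at the volume $(\tau/G(x))^p$:

$$\sum_{Q\notin\Lambda}b_Q\mathbf 1_{Q^*}(x)\leqslant C_0\sum_j\min\big(\tau v_j^{-1/q},\,v_j^sG(x)\big)\leqslant CC_0\,\tau^{1-p/q}G(x)^{p/q}.$$

The $L^q$ norm of the right-hand side is at most $CC_0(4/n)^s$. □

Let $\beta$ be the B-spline of degree $m$,

$$\beta(t)=\sum_{i=0}^{m+1}\gamma_i\,(t-i)_+^m,\qquad\gamma_i=\frac{(-1)^i}{m!}\binom{m+1}i, \tag{7}$$

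which is supported on $[0,m+1]$. Put $B(x)=\prod_l\beta(x_l)$. For a dyadic cube $Q=2^{-j}(\mathfrak i+[0,1)^d)$, let $B_Q(x)=B(2^jx-\mathfrak i)$ and let $Q^*$ be its support.

**Lemma 2.** *Assume $[\mathcal A_1]$ or $[\mathcal A_2]$. For $f\in\mathcal B^{m,p}$ and $n\geqslant1$, there is a combination $F$ of fewer than $n$ splines $B_Q$, each with $\ell(Q^*)\leqslant1$, such that $\|f-F\|_{W^{k,q}(\Omega)}\leqslant Cn^{-s}$. In particular, $\mathcal B^{m,p}$ is bounded in $W^{k,q}(\Omega)$.*

*Proof.* We may assume that $f$ is defined on $\mathbb R^d$ with $\|f^\sharp\|_p\leqslant C$. For $p\leqslant1$ this is the definition. For $p>1$, extend $f$ to $W^{m,p}(\mathbb R^d)$. The Bramble-Hilbert lemma in $L^1$ bounds $f^\sharp$ by a multiple of the Hardy-Littlewood maximal function of $|f|+\sum_{|\mathfrak a|=m}|D^{\mathfrak a}f|$, and the maximal theorem applies [26].

Let $V_j$ be the space of locally finite combinations of the $B_Q$ with $\ell(Q)=2^{-j}$. These spaces increase with $j$ and contain the polynomials of degree less than $m$. The integer translates of $B$ that do not vanish on $[0,1]^d$ are linearly independent there. Hence some bounded function $B'$ supported in $[0,1]^d$ satisfies $\int B'(x)B(x-\mathfrak i)\,dx=\delta_{\mathfrak i,0}$. Set

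$$\mu_Q(f)=|Q|^{-1}\int B'(2^jx-\mathfrak i)f(x)\,dx,\qquad S_jf=\sum_{\ell(Q)=2^{-j}}\mu_Q(f)B_Q.$$

Then $S_j$ is a local projection onto $V_j$, and $S_jf\to f$ in $L^1_{\rm loc}$.

Let $j_0$ be the least integer with $(4m+5)2^{-j_0}\leqslant1$. Since $S_jf-S_{j-1}f=S_j(f-S_{j-1}f)$, we have $f=\sum_Qc_QB_Q$, summed by generations $j\geqslant j_0$. Here $c_Q=\mu_Q(f)$ in generation $j_0$, and $c_Q=\mu_Q(f-S_{j-1}f)$ in generation $j>j_0$.

In the second case, $c_Q$ depends only on $f$ on the cube concentric with $Q$ of side $(4m+5)\ell(Q)$. This cube contains $Q^*$. Moreover $|c_Q|$ is at most $C$ times the mean of $|f|$ on it, and $c_Q$ is unchanged when a polynomial of degree less than $m$ is subtracted from $f$. In the first case, $|c_Q|\leqslant C\int_Q|f|$. In both cases (3) gives $|c_Q|\leqslant C\ell(Q)^mf^\sharp(x)$ for $x\in Q^*$.

Put $b_Q=|c_Q|\ell(Q)^{-k}$. Because $\ell(Q)\leqslant1$ and $ds\leqslant m-k$,

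$$b_Q\leqslant C|Q|^sf^\sharp\ \text{ on }Q^*,\qquad|D^{\mathfrak a}(c_QB_Q)|\leqslant Cb_Q\mathbf 1_{Q^*}\ \text{ for }|\mathfrak a|\leqslant k.$$

Apply lem. 1 and let $F=\sum_{Q\in\Lambda}c_QB_Q$. By dominated convergence, the remaining series converges in $W^{k,q}$ and has norm at most $Cn^{-s}$. The last assertion is the case $n=1$. □

### 4.2 tanh-Based Realization

Networks built from ReLU or its powers are known to emulate splines [14,1]. For `tanh` we pass to limits at fixed size. We start from the finite difference formula for products [18].

**Lemma 3.** *(a) Let $r\geqslant1$ and choose $b$ with $\sigma^{(r)}(b)\neq0$. The shallow network*

$$\Pi_h(y)=\frac1{(2h)^r\sigma^{(r)}(b)}\sum_{\varepsilon\in\{\pm1\}^r}\varepsilon_1\cdots\varepsilon_r\,\sigma(b+h\,\varepsilon\cdot y)$$

*equals $y_1\cdots y_r\,\Theta(hy)$, where $\Theta(0)=1$ and all derivatives of $\Theta$ are bounded on $\mathbb R^r$.*

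*(b) The functions $t$ and $e^t$ are limits in $C^k_{\rm loc}$ of networks with one neuron. The function $e^ty_1\cdots y_r$ is such a limit of shallow networks with $2^r$ neurons.*

*Proof.* For (a), integrating in each variable gives

$$\Theta(z)=\frac1{2^r\sigma^{(r)}(b)}\int_{[-1,1]^r}\sigma^{(r)}(b+t\cdot z)\,dt.$$

For (b), we have $\sigma(ht)/h\to t$ as $h\to0$. As $K\to\infty$,

$$\tfrac12e^K\big(1+\sigma((t-K)/2)\big)=\frac{e^t}{1+e^{t-K}}\longrightarrow e^t.$$

Finally, $(2h)^{-r}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_r\,e^{t+h\varepsilon\cdot y}=e^t\prod_i\sinh(hy_i)/h$, which tends to $e^ty_1\cdots y_r$. □

Let $H_\alpha(t)=(1+\sigma(\alpha t))/2$. The window of an interval $[a,a']$ is $H_\alpha(t-a)-H_\alpha(t-a')$, as in [13, def. 2]. There, derivatives of the window cost a factor $\alpha^k$, so $\alpha$ is kept small. Here neighboring polynomials agree to order $m-1$, and we can let $\alpha\to\infty$. Indeed,

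$$t^mH_\alpha(t)-t_+^m=\alpha^{-m}\zeta(\alpha t),\qquad\zeta(t)=t^mH_1(t)-t_+^m. \tag{8}$$

The function $\zeta$ is $C^{m-1}$ and decays exponentially with its derivatives. So (8) is $O(\alpha^{k-m})$ in both $W^{k,q}(\mathbb R)$ and $W^{k,\infty}(\mathbb R)$.

**Lemma 4.** *Every $B_Q$ is a limit in $W^{k,q}(\mathbb R^d)$ of `tanh` networks with two hidden layers and at most $C_1(d,m)$ weights. The same holds in $L^q(\mathbb R^d)$ for the indicator of a bounded box.*

*Proof.* An affine change of the input reduces $B_Q$ to $B$. For $1\leqslant i\leqslant m+1$, let $\rho_i$ be the window of $[i-1,i]$, and let $\beta_i$ be the polynomial equal to $\beta$ there. Summation by parts and (7) give

$$\sum_{i=1}^{m+1}\rho_i(t)\beta_i(t)=\sum_{i=0}^{m+1}\gamma_i(t-i)^mH_\alpha(t-i).$$

By (8), this tends to $\beta$ in $W^{k,q}(\mathbb R)$. Taking tensor products, it remains to approximate each of the $(m+1)^d$ functions $\prod_l\rho_{\mathfrak i_l}(x_l)\beta_{\mathfrak i_l}(x_l)$ for fixed $\alpha$.

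Replace each nonconstant monomial $t^r$ of $\beta_i$ by $\Pi_h(t,\dots,t)$. By lem. 3(a), its derivatives converge pointwise as $h\to0$ and are bounded by $C(1+|t|)^r$. The windows decay exponentially with their derivatives, so the products converge in $W^{k,q}$.

We are left with a product of $2d$ shallow networks $y_1(x),\dots,y_{2d}(x)$. They are bounded with all their derivatives, and their product lies in $W^{k,q}(\mathbb R^d)$. Hence $\Theta(hy(x))\to1$ in $W^{k,\infty}(\mathbb R^d)$, and the two-layer network $\Pi_h(y(x))$ tends to the product in $W^{k,q}(\mathbb R^d)$.

For a box, the product of the $d$ windows of its sides tends to its indicator in $L^q$, and we conclude with $\Pi_h$ in the same way. □

## 5 Counting the Sparse Patterns of a Network

The VC dimension measures how many points can receive *all* labelings, and it may far exceed the number of parameters. We instead label a fixed number $n$ of points among $M$, and let $M\to\infty$. Only the exponent of $M$ in the number of patterns then matters. This exponent, the *VC density*, is controlled by the following theorem. A related dimension count appears in Sontag's work on shattering [25].

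**Theorem 5 ([16,2]).** *Let $\{X_\theta\}_{\theta\in\mathbb R^P}$ be a family of subsets of a Euclidean space that is definable in an o-minimal expansion of the real field. There is a constant $C_X$ such that, on every set of $M\geqslant1$ points, the $X_\theta$ cut out at most $C_XM^P$ distinct subsets.*

For `tanh` networks, explicit bounds of this form come from [17]. The depth and the activation enter only through $C_X$, which will have no effect on the rate. We pass from points to integral norms by random sampling, as in Dudley's packing argument [12].

**Lemma 5.** *Let $\mathcal G$ be tame with $P$ parameters, let $n>2P$ and let $K\geqslant1$. The following holds for all $M\geqslant M_0(\mathcal G,n,K,q)$. Let $A_1,\dots,A_M\subset\Omega$ be disjoint sets of volume $a>0$, and let $\lambda>0$. Suppose that for every set $J$ of $n$ indices we are given a function $g_J$ with*

$$g_J\geqslant\lambda\ \text{ on }\bigcup_{j\in J}A_j,\qquad\|g_J\|_{L^q(\Omega)}\leqslant K\lambda(na)^{1/q}.$$

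*Then $\inf_{g\in\mathcal G}\|g_J-g\|_{L^q(\Omega)}\geqslant\frac18\lambda(na)^{1/q}$ for some $J$.*

*Proof.* Suppose that every $J$ admits $\hat g_J\in\mathcal G$ with a smaller error. Let $U_J=\{x\in\Omega:\hat g_J(x)>\lambda/2\}$. Chebyshev's inequality gives

$$\Big|\bigcup_{j\in J}A_j\setminus U_J\Big|\leqslant4^{-q}na\leqslant\frac{na}4,\qquad|U_J|\leqslant(3K)^qna.$$

Draw one point $x_j$ uniformly in each $A_j$, and let $\hat J=\{j\leqslant M:x_j\in U_J\}$. Then

$$\mathbb E\,\#(J\setminus\hat J)\leqslant n/4,\qquad\mathbb E\,\#\hat J\leqslant(3K)^qn.$$

Put $K'=4(3K)^q$, and call $J$ *detected* if $\#(J\setminus\hat J)\leqslant n/2$ and $\#\hat J\leqslant K'n$. By Markov's inequality, each $J$ is detected with probability at least $1/4$. We can therefore fix the points so that at least $\frac14\binom Mn$ sets are detected.

Apply thm. 5 to the subgraphs $\{(x,y):g(x)>y\}$ and the points $(x_j,\lambda/2)$. It shows that $\hat J$ takes at most $C_{\mathcal G}M^P$ values, with $C_{\mathcal G}$ independent of $\lambda$ and of the points. Given $\hat J$, a detected set $J$ is determined by a subset of $\hat J$ and by at most $n/2$ further indices. Hence

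$$\tfrac14\binom Mn\leqslant C_{\mathcal G}M^P\,2^{K'n}\,(M+1)^{n/2}.$$

The left-hand side has degree $n>P+n/2$ in $M$, so this fails for large $M$. □

It remains to check that sums of bumps lie in our classes.

**Lemma 6.** *Let $\phi\in C_c^\infty((0,1)^d)$. Take $h=1$ under $[\mathcal A_1]$, or any $0<h\leqslant1$ under $[\mathcal A_2]$. There is $c_0>0$, independent of $h$ and $n$, such that for any $n$ disjoint cubes $z_j+(0,h)^d\subset\Omega$,*

$$c_0n^{-1/p}\sum_{j=1}^n\phi_j\in\mathcal B^{m,p},\qquad\phi_j(x)=h^{k-d/q}\phi\Big(\frac{x-z_j}h\Big).$$

*Proof.* Constants may depend on $\phi$. In both settings $h^{k-m-d/q}=h^{-d/p}$. For $p>1$, scaling gives $\|\phi_j\|_{W^{m,p}}\leqslant C$, and the supports are disjoint.

Let $p\leqslant1$. The first term of (3) for $\phi_j$ is bounded, and is supported in a ball of bounded radius. The second is at most $Ch^{-d/p}$ by Taylor's formula. If $|x-z_j|\geqslant2\sqrt d\,h$, a cube containing $x$ and meeting the support of $\phi_j$ has side at least $c|x-z_j|$. Taking $Y=0$ for these cubes, we find that the second term is everywhere at most

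$$Ch^{-d/p}(1+|x-z_j|/h)^{-m-d}.$$

Since $d/p=ds+d/q<m+d$, it follows that $\|\phi_j^\sharp\|_p\leqslant C$. Both $f\mapsto f^\sharp$ and $\|\cdot\|_p^p$ are subadditive, which concludes the proof. □

## 6 Conclusion

On the whole space, and on a cube at the critical exponent, the Sobolev approximation error of `tanh` networks is determined by their number of weights. Windowed polynomials in two hidden layers are optimal once the windows are placed adaptively, and neither depth nor another tame activation improves the rate. This gives matching size bounds for two classes of Navier-Stokes flows. Two questions remain open: the rate for two fully connected layers of equal width, and the optimal exponent of unrestricted `tanh` networks for compact embeddings.

## A Proofs for the Navier-Stokes PDEs

*Proof (thm. 3).* **Upper bound.** Apply thm. 1(a) with $q=2$ to each component of $u$ with $k=2$, and to $\pi$ with $k=1$. In both cases $s=(m-2)/d$. Sharing the $P$ weights among the $d$ networks gives

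$$\|u-\hat u\|_{W^{2,2}}+\|\pi-\hat\pi\|_{W^{1,2}}\leqslant CP^{-s}.$$

This controls the linear terms of (2) and, by the trace theorem, the error on $\Gamma$. By lem. 2, $u$ and $\hat u$ are bounded in $W^{2,2}$, which embeds in $W^{1,4}$ because $d\leqslant4$. Therefore

$$\|(\hat u\cdot\nabla)\hat u-(u\cdot\nabla)u\|_2\leqslant C\big(\|u\|_{W^{1,4}}+\|\hat u\|_{W^{1,4}}\big)\|u-\hat u\|_{W^{1,4}}\leqslant CP^{-s}.$$

**Lower bound.** Take $\phi\in C_c^\infty((0,1)^d)$ equal to $-x_2^3$ on a ball $A$. Let $\psi=(\partial_2\phi,-\partial_1\phi)$, with a third component $0$ if $d=4$. This field is divergence-free, and $-\Delta\psi_1=6$ on $A$. With $n=3P$ and $M$ disjoint cubes of side $h$, put

$$u_J=c_0n^{-1/p}h^{2-d/2}\sum_{j\in J}\psi\Big(\frac{\cdot-z_j}h\Big),\qquad\pi=0.$$

By lem. 6 these flows are admissible. Let $g_J$ be the first component of $\mathcal R(u_J,0)$. It vanishes outside the cubes indexed by $J$. On such a cube,

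$$g_J(z_j+hy)=c_0n^{-1/p}h^{-d/2}\big(-\nu\Delta\psi_1(y)+O(h)+O(h^{3-d/2})\big),$$

where the two remainders come from the time derivative and the convection term.

For small $h$, the hypotheses of lem. 5 hold with $q=2$, $A_j=z_j+hA$, $\lambda=\nu c_0n^{-1/p}h^{-d/2}$, and $K$ independent of $M$ and $h$. The first components of $\mathcal R(\hat u,\hat\pi)$ form a tame family with $P$ parameters. Choose $M$ large and then $h$ small. For some $J$, every network then has

$$\|\widehat R_1\|_2\geqslant\tfrac18\nu c_0|A|^{1/2}(3P)^{-s}.\qquad\square$$

*Proof (thm. 4).* Constants may depend on $\nu$ and $\mathcal E$. We use the classical planar theory [27]. The Leray solution is unique and is bounded in $L^\infty_tL^2_x\cap L^2_tW^{1,2}_x$. Ladyzhenskaya's inequality $\|v\|_4^4\leqslant C\|v\|_2^2\|v\|_{W^{1,2}}^2$ on $\mathbb T^2$ then gives $\|u\|_{L^4(\Omega)}\leqslant C$. By Plancherel's theorem, the mean-zero pressure satisfies $\|\pi\|_{L^2(\Omega)}\leqslant C\|u\|_{L^4(\Omega)}^2$.

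**Upper bound.** Write (1) as $\partial_tu=\nabla\cdot\Sigma$, with $\Sigma=\nu\nabla u-u\otimes u-\pi I$. The function $G=|\nabla u|+|\Sigma|$ is bounded in $L^2(\Omega)$.

Let $\mathcal D_j$ be the partition of $\Omega$ into boxes $Q=D\times I$, where $D$ is a dyadic square of side $\ell=2^{-j}$ and $I$ is a dyadic interval of length $\ell^2$. Thus $|Q|=\ell^4$. Let $u_Q$ be the mean of $u$ on $Q$. We have the parabolic Poincaré inequality

$$\operatorname{avg}_Q|u-u_Q|\leqslant C|Q|^{1/4}\operatorname{avg}_QG. \tag{9}$$

To see this, take $\chi\in C_c^\infty(D)$ with integral $1$, $|\chi|\leqslant C\ell^{-2}$ and $|\nabla\chi|\leqslant C\ell^{-3}$. Set $\bar u(t)=\int u(x,t)\chi(x)\,dx$. The spatial Poincaré inequality gives $\int_D|u-\bar u(t)|\leqslant C\ell\int_D|\nabla u|$. The equation gives $|\bar u(t)-\bar u(t')|\leqslant C\ell^{-3}\int_Q|\Sigma|$ for $t,t'\in I$. Together they yield (9).

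By martingale convergence, $u=\sum_Qc_Q\mathbf 1_Q$, where $c_\Omega=u_\Omega$ and $c_Q=u_Q-u_{Q'}$ for a box with parent $Q'$. Let $G^*(x,t)$ be the supremum of $\operatorname{avg}_QG$ over the boxes containing $(x,t)$. It is bounded in $L^2$ by Doob's inequality. Applying (9) to $Q'$ gives

$$|c_Q|\leqslant C|Q|^{1/4}(1+G^*)\quad\text{on }Q.$$

Now use lem. 1 with $p=2$, $q=4$ and $Q^*=Q$. It approximates $u$ within $Cn^{-1/4}$ by a combination of fewer than $n$ indicators of boxes. We conclude with lem. 4.

**Lower bound.** Fix a divergence-free $\psi\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ with $\psi_1(0)=3$, and let $U=e^{\nu t\Delta}\psi$ on the plane. Since $\|U(t)\|_4\leqslant C(1+t)^{-3/4}$, we have $U\in L^4(\mathbb R^2\times\mathbb R_+)$. Also $U_1\geqslant2$ on some bounded space-time box $A$.

Let $n=3P$, and choose $M$ disjoint discs $D_j\subset(0,1)^2$ with centers $z_j$. For small $h$, the datum

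$$u_{0,J}=c_0n^{-1/2}\sum_{j\in J}h^{-1}\psi\Big(\frac{\cdot-z_j}h\Big)$$

has $L^2$ norm $c_0\|\psi\|_2$. This is at most $\mathcal E$ if $c_0$ is small.

Let $v_J$ be its periodic heat flow. Each bump has $L^1$ norm $O(h)$. The periodic images of the heat kernel have a uniformly bounded sum at a fixed positive distance from their poles, for $t\leqslant1$. So, with $M$ and the discs fixed, we have uniformly on $\Omega$

$$v_J(x,t)=c_0n^{-1/2}\sum_{j\in J}\mathbf 1_{D_j}(x)\,h^{-1}U\Big(\frac{x-z_j}h,\frac t{h^2}\Big)+O(h).$$

For small $h$, it follows that $\|v_J\|_4\leqslant2c_0\|U\|_4\,n^{-1/4}$. Moreover, the first component of $v_J$ is at least $\lambda=c_0n^{-1/2}h^{-1}$ on the boxes

$$A_j=\{(z_j+hy,h^2t):(y,t)\in A\},\qquad j\in J,$$

which have volume $|A|h^4$. Apply lem. 5 with $q=4$ and $K=2\|U\|_4|A|^{-1/4}$, choosing $M$ large and then $h$ small. For some $J$,

$$\inf_{\hat u}\|v_J-\hat u\|_4\geqslant\tfrac18c_0|A|^{1/4}n^{-1/4}. \tag{10}$$

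It remains to compare $v_J$ with the NS solution $u_J$. The difference $w=u_J-v_J$ solves the Stokes system with zero datum and force $-\nabla\cdot(u_J\otimes u_J)$. Let $X(T)$ be the $L^4$ norm of $u_J$ on $\mathbb T^2\times(0,T)$. The energy estimate and Ladyzhenskaya's inequality give

$$\|w\|_{L^4(\mathbb T^2\times(0,T))}\leqslant C_*X(T)^2\qquad(T\leqslant1),$$

with $C_*$ depending only on $\nu$. Thus $X\leqslant\|v_J\|_4+C_*X^2$, where $X$ is continuous and $X(0)=0$. If $c_0$ is small, then $4C_*\|v_J\|_4<1$, and this forces $X(1)\leqslant2\|v_J\|_4$. Hence

$$\|w\|_4\leqslant16C_*c_0^2\|U\|_4^2\,n^{-1/2}.$$

For a small $c_0$ independent of $n$, this is at most half of the right-hand side of (10), and (6) follows. □

## B Proofs for Fully Connected Networks

The lower bounds in thm. 2(b) and (c) follow from thm. 1(b), since these architectures have $O(N)$ and $O(N^2L)$ weights. We prove the other assertions. We use freely that convergence in $C^k_{\rm loc}$ is preserved under composition.

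*Proof (thm. 2(a)).* Let $f$ be a single bump from lem. 6, supported in a cube $D$ of side $h$ at the center of $\Omega$. Then $\|\partial_1^kf\|_q=c>0$ independently of $h$. Let $\hat f$ have one hidden layer with weight vectors $w_1,\dots,w_N$. Put $g=\partial_1^k\hat f$ and $\epsilon=\|g-\partial_1^kf\|_{L^q(\Omega)}$.

As $d\geqslant2$, we can choose $v_i\perp w_i$ of length $3^i\sqrt d\,h$. For nonempty $I\subset\{1,\dots,N\}$, the vector $v_I=\sum_{i\in I}v_i$ is longer than the diameter of $D$. A difference in the direction $v_i$ annihilates the $i$-th neuron. Therefore

$$\sum_{I\subset\{1,\dots,N\}}(-1)^{\#I}g(x+\tau v_I)=0\qquad\text{for all }x\text{ and }\tau.$$

Let $T=\lceil2^{Nq}\rceil$. Take $h$ so small, depending only on $N$, $d$ and $q$, that the cubes $D+\tau v_I$ with $1\leqslant\tau\leqslant T$ lie in $\Omega$. For fixed $I\neq\emptyset$ and integer $\tau$, they are disjoint from each other and from $D$, so $f$ vanishes on them. Averaging over $\tau$ and using Hölder's inequality,

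$$\|g\|_{L^q(D)}\leqslant\sum_{I\neq\emptyset}\frac1T\sum_{\tau=1}^T\|g\|_{L^q(D+\tau v_I)}\leqslant2^NT^{-1/q}\epsilon\leqslant\epsilon.$$

Hence $c=\|\partial_1^kf\|_{L^q(D)}\leqslant2\epsilon$. □

*Proof (thm. 2(b)).* By (7), each $B_Q$ is a combination of $(m+2)^d$ *corner functions* $\prod_l(x_l-a_l)_+^m$. The scaling argument of (8) also applies to the step $\exp(-e^{-\alpha t})$. It gives, in $C^k_{\rm loc}$ as $\alpha\to\infty$,

$$\exp\Big(-\sum_le^{\alpha a_l}e^{-\alpha x_l}\Big)\prod_l(x_l-a_l)^m\longrightarrow\prod_l(x_l-a_l)_+^m. \tag{11}$$

The position $a$ now appears only in coefficients applied to the $2d$ functions $x_l$ and $e^{-\alpha x_l}$. By lem. 3(b), a first layer of $2d$ neurons approximates these functions for all corners at once. A further $2^{dm}$ neurons in the second layer approximate the left-hand side of (11). We conclude with lem. 2. □

For (c), the network first finds which of $O(n)$ regions contains its input. It then loads the parameters of $O(n)$ corner functions from a table. Such coarse-to-fine tables are standard on uniform grids, see *e.g.* [19]. Here the regions must adapt to cubes of arbitrary sizes.

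**Lemma 7.** *A combination $F$ of at most $n^2$ splines $B_Q$ with $\ell(Q^*)\leqslant1$ is a limit in $C^k([0,1]^d)$ of `tanh` networks with three hidden layers of width at most $C_2(d,m)\,n$.*

*Proof.* **Regions.** Discard the splines whose support misses $[0,1]^d$. Each remaining one is a polynomial on each of $\kappa=(m+1)^d$ half-open dyadic cubes, its *cells*, and vanishes elsewhere. All cells belong to the dyadic tree with root $[-2,2)^d$. There are at most $\kappa n^2$ cells, and each belongs to at most $\kappa$ splines.

Scan the tree from the finest generation to the root. Select a cube if it contains at least $n$ cells not yet assigned, and assign these cells to it. Select the root in any case, and give it the remaining cells. At most $\kappa n+1$ cubes are selected. Each receives at most $2^dn$ cells, because each of its children passes on fewer than $n$.

For a selected cube $S$, let $Z_S$ be the set of points whose smallest selected cube is $S$. A cell that meets $Z_S$ is either assigned to $S$ or contains $S$. So a spline with no cell assigned to $S$ agrees on $Z_S$ with a single polynomial, of degree at most $m$ in each variable. On the root cube, such a polynomial is a combination of the corner functions with $a\in\{-2,\dots,-m-2\}^d$. Only $O(n)$ splines have a cell assigned to $S$. Hence $F=F_S$ on $Z_S$, where, after padding with zero terms,

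$$F_S(x)=\sum_{i=1}^{I}c_{S,i}\prod_l(x_l-a_{S,i,l})_+^m,\qquad I\leqslant Cn.$$

The function $F-F_S$ is $C^{m-1}$, has bounded derivatives of order $m$ on the root cube, and vanishes on the union of cubes $Z_S$. Taylor's formula gives, on the root cube,

$$|D^{\mathfrak a}(F-F_S)(x)|\leqslant C_F\operatorname{dist}(x,Z_S)^{m-|\mathfrak a|}\qquad(|\mathfrak a|\leqslant k). \tag{12}$$

**Smooth switching.** Let $\mathcal T\subset\mathbb R$ be the set of the $O(n)$ coordinates of faces of selected cubes. Let $\eta<1/10$ be smaller than a tenth of the least gap in $\mathcal T$. Fix a combination $\chi$ of truncated powers of degree $m$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Put

$$\omega_1(t)=\sum_{\tau\in\mathcal T}\chi\Big(\frac{t-\tau}\eta\Big),\qquad\omega_0=1-\omega_1,\qquad\omega_{\mathfrak v}(x)=\prod_l\omega_{\mathfrak v_l}(x_l)\quad(\mathfrak v\in\{0,1\}^d).$$

The $\omega_{\mathfrak v}$ sum to $1$. On the support of $\omega_{\mathfrak v}$, every coordinate of $x+5\eta\mathfrak v$ is at distance at least $2\eta$ from $\mathcal T$. The selected cube $S_{\mathfrak v}(x)$ whose region contains $x+5\eta\mathfrak v$ is therefore locally constant there. Define

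$$F^\eta(x)=\sum_{\mathfrak v}\omega_{\mathfrak v}(x)\,F_{S_{\mathfrak v}(x)}(x).$$

Derivatives of order $j$ of $\omega_{\mathfrak v}$ are $O(\eta^{-j})$. So (12) and the Leibniz rule give $\|F^\eta-F\|_{C^k([0,1]^d)}=O(\eta^{m-k})$.

**Tables.** Fix $\eta$, and replace the corner functions using (11). Up to an arbitrarily small error, $F^\eta$ is a sum of $2^dI$ terms

$$e^{-y_*}\,y_0\,\prod_l\omega_{\mathfrak v_l}(x_l)\,(x_l-y_l)^m, \tag{13}$$

where, with $S=S_{\mathfrak v}(x)$,

$$y_0=c_{S,i},\qquad y_l=a_{S,i,l},\qquad y_*=\sum_le^{\alpha a_{S,i,l}}e^{-\alpha x_l}.$$

The indicator of $Z_S$ is that of $S$ minus those of its maximal selected proper subcubes. Hence all these quantities are linear combinations of the same $O(n)$ functions

$$\mathbf 1_S(x+5\eta\mathfrak v)\qquad\text{and}\qquad\mathbf 1_S(x+5\eta\mathfrak v)\,e^{-\alpha x_l}.$$

Fix $\alpha$, and replace each $\mathbf 1_S$ by the product of the $d$ windows of its sides, with slope $\alpha'\to\infty$. These products converge in $C^k$ on the support of $\omega_{\mathfrak v}$, so the terms (13) converge in $C^k([0,1]^d)$. Then fix $\alpha'$, and use (8) to replace each of the $O(n)$ truncated powers in $\omega_1$ by $(t-a)^mH_{\alpha''}(t-a)$, with $\alpha''\to\infty$.

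**Layers.** The resulting function is computed in three stages.

1. The first computes $x_l$, $e^{-\alpha x_l}$ and $O(n)$ `tanh` steps.
2. The second carries the $x_l$ and forms $O(n)$ products with a bounded number of factors. These are the smoothed indicators, their products with $e^{-\alpha x_l}$, and the smoothed truncated powers.
3. The third forms the $O(n)$ terms (13), whose exponent and factors are affine in the outputs of the second stage.

By lem. 3(b), each stage is a limit in $C^k_{\rm loc}$ of `tanh` layers of width $O(n)$. □

*Proof (thm. 2(c)).* Let $N_0=C_2+d+1$ and $n=\lfloor(N-d-1)/C_2\rfloor$. By lem. 2, $f$ is within $C(N^2L)^{-s}$ of a combination of at most $n^2\lfloor L/3\rfloor$ splines. Split it into $\lfloor L/3\rfloor$ batches of at most $n^2$ splines, and approximate each batch by a network from lem. 7.

Place these networks one after another. In each layer, use $d+1$ further neurons to carry the input and the running sum, through the approximate identity of lem. 3(b). These neurons also fill the remaining layers, of which there are at most two. With the batch networks fixed, the error due to the identities tends to $0$ in $C^k([0,1]^d)$. □
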